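\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ex}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\Real}{\mathbb R}
\newcommand{\Lam}{\Lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Id}{\mathrm I}
\newcommand{\Of}{\Omega_{\mathrm f}}
\newcommand{\Os}{\Omega_{\mathrm s}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\title{Sharp Global Convergence Rates of the Gradient Flow\\ for In-Context Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the global convergence rate of the gradient flow that trains one layer of linear attention for in-context regression. All weights are free, and the dimension $d\ge2$ and the covariance are arbitrary. Up to a null set, the initial conditions form two open basins. For long prompts, of length $N$, the loss in the first basin decays exponentially to its minimum, which has order $1/N$. In the second basin it has exact order $t^{-2/3}+N^{-1/2}$. We also bound the time lost at saddle points, and obtain a sharp estimate of the expected loss for all $t\ge1$ and all $N$.
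\end{abstract}

\section{Introduction}

A transformer performs in-context learning (ICL) when it predicts the label of a query from the examples in its prompt while its weights stay fixed~\cite{Garg}. A standard model of how training produces this ability is one layer of linear attention, trained by gradient flow on random regression tasks~\cite{ZFB}. Its weights are a matrix $U$, two vectors $z,Z$ and a scalar $v$.

Lu, Lu and Nowicki~\cite{LLN} wrote down the differential equations for all four weights. They found the critical points and their stability in two cases: the simplified system $z=Z=0$, and the complete system with $d=1$. In both cases the attractors are global minima. They left open the complete system for $d\ge2$, and they named the saddle points as the obstacle to a global estimate of the convergence rate, even in their two cases.

\subsection{Our Goals}

We want to describe almost every trajectory of the \emph{complete system in every dimension}, and to obtain a \emph{global rate} with matching upper and lower bounds. The rate should account for the saddles, and its constants should not depend on the prompt length $N$. We therefore study the flow together with its limit $N=\infty$.

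\subsection{Our Contributions}

Let $d\ge2$, let $\Lam$ be the covariance of the inputs, and let $L_N(t)$ be the loss at time $t$.

\begin{enumerate}
\item In Theorems~\ref{thm:critical} and~\ref{thm:basins}, we find all critical points of the complete system with $N=\infty$. We show that almost every initial condition lies in one of two open sets, a fast basin $\Of$ and a slow basin $\Os$. Both meet every invariant leaf. For isotropic inputs and large Gaussian value weights, the probability of the slow basin is about $0.68$ in high dimension (Remark~\ref{rem:prob}).

\item Theorem~\ref{thm:main} is the main result. For all large $N$, trajectories from $\Of$ converge exponentially to a global minimum, uniformly in $N$. Trajectories from $\Os$ satisfy, after a time that does not depend on $N$,
\[
c\,t^{-2/3}e^{-Ct/N^{3/4}}-\frac CN
\ \le\ L_N(t)-\sqrt{\frac{2(d-1)\tr\Lam^2}{N}}\ \le\
C\,t^{-2/3}e^{-ct/N^{3/4}}+\frac CN ,
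\]
where $c,C$ depend only on $\Lam$. For isotropic inputs, Theorem~\ref{thm:profile} gives the limiting learning curve exactly.

\item In Theorem~\ref{thm:global}, we include the time spent at the saddles. For every bounded initial density with bounded support, $\ex L_N(t)\le C(t^{-2/3}+N^{-1/2})$ for all $t\ge1$ and all $N$. This order is attained whenever $\Os$ has positive probability. For the two systems of~\cite{LLN}, the same method turns their local stability theorems into a global exponential rate (Corollary~\ref{cor:LLN}).
\end{enumerate}

\subsection{Previous Works}

The closest work is~\cite{LLN}. The global minima of one-layer linear attention were found by Ahn et al.~\cite{Ahn}, Mahankali et al.~\cite{MHM}, and Zhang, Frei and Bartlett~\cite{ZFB}. The last authors proved convergence to a global minimum from balanced initial conditions with $z=Z=0$, and left other initializations open. Zhang, Singh, Latham and Saxe~\cite{ZSLS} studied several heads and separate keys and queries, again with $z=Z=0$.

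Boursier and Boyer~\cite{BB} observed that our limiting loss $L_\infty$ is also the infinite-prompt loss of softmax attention. Their transfer theorem to long prompts assumes that the trajectory of $L_\infty$ is bounded, and they apply it to the initialization of~\cite{ZFB}. We show that $L_\infty(t)\to0$ from almost every initial condition, but that boundedness fails on the open set $\Os$.

Gradient flows whose weights diverge while the loss converges are known in matrix completion~\cite{RC} and in smooth neural networks~\cite{KGDJ}. Lyu and Li~\cite{LL} bounded the decay of the loss in homogeneous networks by the radial velocity of the weights. We borrow that device in Sections~\ref{sec:rates} and~\ref{sec:exact}.

Random initialization almost surely avoids strict saddles~\cite{Lee}, although the delay can be exponential in the dimension~\cite{Du}. Exit times from a single saddle are studied in~\cite{DGB}. Our bound on the delay combines the usual invariant cone near a saddle with the length estimate of {\L}ojasiewicz~\cite{Loj} and Kurdyka~\cite{Kur}. Eliminating the weights on which the prediction depends linearly is the variable projection method of Golub and Pereyra~\cite{GP}.

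\subsection{Organization of the Paper}

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:structure} gives a closed form of the loss and two identities for the flow. Section~\ref{sec:limit} treats the critical points and the basins, Section~\ref{sec:rates} proves the rates, and Section~\ref{sec:exact} finds exact constants. Section~\ref{sec:conclusions} lists what remains open. The Gaussian calculation is in the appendix.

\section{Preliminaries and Notations}\label{sec:prelim}

Let $\Lam$ be a symmetric $d\times d$ matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$. Let $x_1,\dots,x_N,x_q\sim\mathcal N(0,\Lam)$ and $w\sim\mathcal N(0,\Id)$ be independent. The prompt and the prediction are
\[
E=\begin{pmatrix}x_1&\cdots&x_N&x_q\\ w^\top x_1&\cdots&w^\top x_N&0\end{pmatrix},
\qquad
\hat y=\frac1N\,(z^\top,v)\,EE^\top\begin{pmatrix}U\\ Z^\top\end{pmatrix}x_q .
\]
We write $\theta=(U,z,Z,v)$, with value weights $p=(z,v)$ and key--query weights $Q=(U,Z)$. The loss and its gradient flow are
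\[
L_N(\theta)=\tfrac12\,\ex(\hat y-w^\top x_q)^2,\qquad \dot\theta=-\nabla L_N(\theta).
\]
This is the flow of~\cite{LLN}. The solution starting at $\theta_0$ is $\theta_N(t)$, and $L_N(t)=L_N(\theta_N(t))$. It exists for all $t\ge0$, because $\int_0^t|\dot\theta|\le\sqrt{tL_N(0)}$. Note that $L_N$ is convex in $Q$ for fixed $p$.

The symbol $|\cdot|$ is the Euclidean or Frobenius norm, and $A_{\mathrm s}=(A+A^\top)/2$. We put
\[
\eps=1/N,\quad \tau=\tr\Lam,\quad \omega=\tr\Lam^2,\quad \beta=\tau^2+2\omega,\quad \Gamma=(1+\eps)\Lam+\eps\tau\Id .
\]
We assume $d\ge2$, except that Section~\ref{sec:structure} and Corollary~\ref{cor:LLN} allow $d=1$. Positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, never depend on $N$ or $t$ unless we say so. By default they depend only on $\Lam$. A \emph{strict saddle} is a critical point at which the Hessian has a negative eigenvalue.

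We use two results of {\L}ojasiewicz~\cite{Loj} for a real analytic function $f$. First, every bounded trajectory of $-\nabla f$ converges to a critical point. Second, near every point $x_0$ one has $|\nabla f|\ge c|f-f(x_0)|^\vartheta$ for some $c>0$ and $\vartheta\in(0,1)$. Hence, on any compact set, there are a finite nonempty $\mathcal V\subset\Real$, $c>0$ and $\vartheta\in(0,1)$ with
\begin{equation}\label{eq:loj}
|\nabla f|\ge c\,\dist(f,\mathcal V)^\vartheta .
\end{equation}

\section{Structure of the Complete System}\label{sec:structure}

\subsection{Closed Form of the Loss Function}

Define
\begin{gather*}
a=\Lam^{1/2}z,\qquad b=\Lam^{1/2}Z,\qquad V=\Lam^{1/2}U\Lam^{1/2},\\
M=vV+ab^\top,\qquad n=vb,\qquad m=V^\top a+\tau n,\qquad r=\eps\,(2V_{\mathrm s}a+\tr(V)a),
\end{gather*}
and let $V_k$ be the $k$-th column of $V$.

\begin{lem}\label{lem:loss}
We have
\begin{align}
2L_N&=|\Lam^{1/2}(M-\Id)|^2+\eps\tr\big(M^\top(\Lam+\tau\Id)M\big)+R_N,\label{eq:loss}\\
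R_N&=|m+r|^2+2\tr(\Lam\Gamma)|n|^2+2\eps\sum_{k=1}^d\big|(aV_k^\top)_{\mathrm s}+n_k\Lam\big|^2
+\eps^2\big(2|a|^2|V_{\mathrm s}|^2+4|V_{\mathrm s}a|^2\big).\label{eq:R}
\end{align}
\end{lem}

The proof is in Appendix~\ref{app:loss}. Thus $L_N$ is a polynomial in $(\eps,\theta)$. From now on we allow $N=\infty$, which means $\eps=0$:
\begin{equation}\label{eq:Linf}
2L_\infty=|\Lam^{1/2}(M-\Id)|^2+|m|^2+2\omega|n|^2 .
\end{equation}
The first two terms of~\eqref{eq:loss} have their least sum at $M=\Gamma^{-1}\Lam$. So we recover the known global minima $z=Z=0$, $vU=\Gamma^{-1}$, which we call points of type $\mathsf A$. The minimal loss is $L_N^*=\frac12\tr(\Lam-\Lam^2\Gamma^{-1})\asymp\eps$.

The term $R_N$ is a nonnegative quadratic form in the pair $(a\otimes V,n)$. Its value at $(0,n)$ is $(1+2\eps)\beta|n|^2$, and its value at $(a\otimes V,0)$ is
\begin{equation}\label{eq:R0}
R_N^0=|V^\top a+r|^2+\eps\big(|a|^2|V|^2+|V^\top a|^2\big)+\eps^2\big(2|a|^2|V_{\mathrm s}|^2+4|V_{\mathrm s}a|^2\big).
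\end{equation}
By~\eqref{eq:R}, $|n|^2\le CR_N$. The triangle inequality for $\sqrt{R_N}$ then gives $R_N^0\le CR_N$. Since $|r|^2\le C\eps|a|^2|V|^2$, we conclude that
\begin{equation}\label{eq:equiv}
R_N\asymp|V^\top a|^2+\eps|a|^2|V|^2+|n|^2,
\qquad
L_\infty+\eps|a|^2|V|^2\le CL_N .
\end{equation}

\subsection{Invariant Manifold and Boundedness}

Let
\[
\kappa=|p|^2-|Q|^2,\qquad \rho=\tfrac12\big(|U|^2+|z|^2-|Z|^2-v^2\big).
\]
Note that $|\nabla\rho|=|\theta|$. The next lemma extends two identities proved for $d=1$ in~\cite{LLN}.

\begin{lem}\label{lem:rho}
Along the flow, $\dot\kappa=0$ and $\dot\rho=2(1+2\eps)\beta|n|^2-2R_N^0$.
\end{lem}

\begin{proof}
The field $\frac12\nabla\kappa$ generates the scaling $(p,Q)\mapsto(e^sp,e^{-s}Q)$, which preserves $L_N$. The field $\nabla\rho$ generates the scaling of $(U,z)$ by $e^s$ and of $(Z,v)$ by $e^{-s}$. This fixes $M$ and sends $(a\otimes V,n)$ to $(e^{2s}a\otimes V,e^{-2s}n)$, so it also fixes the cross term of $R_N$. Hence $\nabla\rho\cdot\nabla L_N=2R_N^0-2(1+2\eps)\beta|n|^2$.
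\end{proof}

The level sets of $\kappa$ are the \emph{invariant leaves}.

\begin{lem}\label{lem:apriori}
If $L_N(\theta)\le D$, then $|p||Z|+|v||Q|+\sqrt\eps\,|z||U|\le C$, where $C$ depends on $\Lam$ and $D$. For finite $N$, every trajectory converges to a critical point.
\end{lem}

\begin{proof}
By~\eqref{eq:loss} and~\eqref{eq:equiv}, the quantities $M$, $n$, $V^\top a$ and $\sqrt\eps|a||V|$ are bounded. The identity
\[
(|a|^2+v^2)\,b=M^\top a-vV^\top a+vn
\]
bounds $|p||Z|$. Then $vV=M-ab^\top$ is bounded, and so is $|v||Q|$. For finite $N$ it follows that $|p||Q|$ is bounded along a trajectory. As $\kappa$ is constant, the trajectory is bounded, and therefore it converges.
\end{proof}

\section{Analysis of the System When $N=\infty$}\label{sec:limit}

\subsection{The Reduced Loss}

On the set $v\ne0$, put
\[
h=a/v,\qquad \xi=|h|^2=z^\top\Lam z/v^2 .
\]
Then $(v,h,M,n)$ is a system of coordinates, and
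\begin{equation}\label{eq:coord}
vV=M-hn^\top,\qquad m=M^\top h-(\xi-\tau)n .
\end{equation}
By~\eqref{eq:Linf}, $L_\infty$ does not depend on the coordinate $v$, and it is a strictly convex quadratic function of $(M,n)$. Let $\phi$ be its minimum over $(M,n)$, that is, over $Q$.

\begin{lem}\label{lem:phi}
We have
\begin{equation}\label{eq:phi}
\phi=\frac{\omega\xi}{(\xi-\tau)^2+2\omega+2\omega\,h^\top\Lam^{-1}h},
\qquad
\frac\omega\phi=\xi+\frac\beta\xi-2\tau+2\omega\,\hat h^\top\Lam^{-1}\hat h ,
\end{equation}
where the second formula is for $h\neq0$ and $\hat h=h/|h|$.
\end{lem}

\begin{proof}
The minimum of $|m|^2+2\omega|n|^2$ over $n$ is $\nu|M^\top h|^2$, where $\nu=2\omega/((\xi-\tau)^2+2\omega)$. The $k$-th column $x$ of $M-\Id$ then contributes $x^\top\Lam x+\nu(h_k+h^\top x)^2$ to $2L_\infty$. The minimum of this over $x$ is $h_k^2/(\nu^{-1}+h^\top\Lam^{-1}h)$. Now sum over $k$.
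\end{proof}

\subsection{Critical Points}

\begin{thm}\label{thm:critical}
The critical points of $L_\infty$ are the following, where $1\le i\le d$.
\begin{itemize}
\item[$\mathsf A$:] $z=Z=0$ and $vU=\Lam^{-1}$. The loss is $0$.
\item[$\mathsf B_i$:] $v\ne0$, $\Lam z=\lambda_iz$, $\xi=\sqrt\beta$, and $Q$ minimizes $L_\infty(p,\cdot)$. The loss is
\[
\ell_i=\Big(\frac4{\sqrt\beta+\tau}+\frac2{\lambda_i}\Big)^{-1}.
\]
\item[$\mathsf C_i$:] $v=0$, $z\ne0$, $\Lam z=\lambda_iz$, $Z=z/(\lambda_i|z|^2)$, $U^\top z=0$ and $\tr(\Lam^2U)=0$. The loss is $(\tau-\lambda_i)/2$.
\item[$\mathsf O$:] $v=0$, $z=Z=0$ and $\tr(\Lam^2U)=0$. The loss is $\tau/2$.
\end{itemize}
All points not of type $\mathsf A$ are strict saddles. At $\mathsf B_i$ the Hessian has exactly $1+\#\{j:\lambda_j<\lambda_i\}$ negative eigenvalues.
\end{thm}

\begin{proof}
\textbf{Case $v\ne0$.} A point is critical if and only if $(M,n)$ is the minimizer and $h$ is critical for $\phi$. By the Schur complement formula, the Hessians of $L_\infty$ and $\phi$ then have the same number of negative eigenvalues. The point $h=0$ gives type $\mathsf A$. For $h\ne0$, formula~\eqref{eq:phi} separates $\xi$ from $\hat h$, so the critical points are given by $\xi=\sqrt\beta$ and $\Lam\hat h=\lambda_i\hat h$. The negative directions of $\phi$ are the positive directions of $\omega/\phi$. These are the radial direction and the eigenvectors with $\lambda_j<\lambda_i$.

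\textbf{Case $v=0$.} Here $\nabla_VL_\infty=a(V^\top a)^\top$, which vanishes if and only if $V^\top a=0$. Given this, the other derivatives are
\[
\nabla_aL_\infty=\Lam(|b|^2a-b),\quad
\nabla_bL_\infty=(a^\top\Lam a)b-\Lam a,\quad
\partial_vL_\infty=a^\top\Lam Vb-\tr(\Lam V).
\]
The first two vanish if and only if either $a=b=0$, or $a$ is an eigenvector of $\Lam$ and $b=a/|a|^2$. In both cases the third equals $-\tr(\Lam V)$. This gives types $\mathsf O$ and $\mathsf C_i$.

Since $d\ge2$, there is a unit vector $u\perp a$. Replace $V$ by $V+s\,uu^\top$. At $v=0$ the loss does not depend on $s$, while $\partial_vL_\infty=-s\,u^\top\Lam u$. So the Hessian in the variables $(s,v)$ has negative determinant.
\end{proof}

\begin{rem}
For $d=1$ the vector $u$ does not exist, and the points $\mathsf C_1$ are the second pair of attractors in~\cite[Theorem~5.1]{LLN}. For $d\ge2$ they are saddles, and the role of that pair passes to trajectories that go to infinity.
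\end{rem}

\subsection{Passage through the Saddle Points}

The saddles can form unbounded subsets of a leaf. We first show that a trajectory cannot drift to infinity along them. The estimate is uniform in $N$.

\begin{lem}\label{lem:noescape}
For all $D_0,\ell>0$ there is $D_1\ge D_0$ with the following property, for every $N\le\infty$. If $|\theta_0|\le D_0$, $T<\infty$, $\eps T\le1$ and $L_N(T)\ge\ell$, then $|\theta_N(t)|\le D_1$ on $[0,T]$.
\end{lem}

\begin{proof}
Constants may depend on $D_0$ and $\ell$. Both $L_N$ and $\kappa$ are bounded along the trajectory. Consider a time in $[0,T]$ at which $|\theta|\ge C_0$, where $C_0\ge D_0$ is large. Then $|p|\asymp|Q|\asymp|\theta|$, so Lemma~\ref{lem:apriori} gives $|v|+|Z|\le C/|\theta|$. Hence $|z|\asymp|\theta|$ and $\rho\ge|\theta|^2/4$. We claim that
\begin{equation}\label{eq:rhobound}
\dot\rho\le C|\nabla L_N|^2+C\eps .
\end{equation}

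Lemma~\ref{lem:rho} gives $\dot\rho\le Cv^2|Z|^2$, so we may assume $v\ne0$. Then $\xi\ge c|\theta|^4$ and $\dot\rho\le C\min(v^2,1/\xi)$. Define $Q'$ by
\[
b'=a/|a|^2,\qquad vV'=\Id-aa^\top/|a|^2 .
\]
At $(p,Q')$ we have $M'=\Id$, $V'^\top a=0$, $|n'|^2=1/\xi$ and $|a|^2|V'|^2=(d-1)\xi$. By~\eqref{eq:loss} and~\eqref{eq:equiv}, $L_N(p,Q')\le C_1(1/\xi+\eps\xi)$.

If $C_1\eps\xi>\ell/4$, then $\dot\rho\le C/\xi\le C\eps$. Otherwise $L_N(p,Q')\le\ell/2$, provided $C_0$ is large. Since $|Q-Q'|\le C/|v|$, convexity in $Q$ gives $\ell/2\le C|\nabla L_N|/|v|$, and so $\dot\rho\le Cv^2\le C|\nabla L_N|^2$. This proves~\eqref{eq:rhobound}.

Integrating~\eqref{eq:rhobound} from the last time at which $|\theta|=C_0$, we obtain $|\theta|^2/4\le C_0^2/2+CL_N(0)+C\eps T$.
\end{proof}

The next lemma is general. It does not require the saddles to be isolated or nondegenerate.

\begin{lem}\label{lem:saddle}
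Let $f_\eps(\theta)$ be a polynomial in $(\eps,\theta)$, let $\mathcal B$ be a closed ball, and let $\ell\in\Real$. Suppose that all critical points of $f_0$ in $\mathcal B\cap\{f_0\ge\ell\}$ are strict saddles. Then there are $c,C>0$, depending on these data, with the following property. If $0\le\eps\le1$ and $\eps T\le1$, the initial points whose trajectories under $-\nabla f_\eps$ stay in $\mathcal B\cap\{f_\eps\ge\ell\}$ during $[0,T]$ form a set of volume at most $Ce^{-cT}$.
\end{lem}

\begin{proof}
Call such trajectories \emph{delayed}. We may assume that $T$ is large, and hence that $\eps$ is small.

\emph{Step 1: delayed trajectories have bounded length.} Apply~\eqref{eq:loj} to $f_0$ on $\mathcal B$, and put $D=\dist(f_\eps,\mathcal V)$. On $\mathcal B$, both $f_\eps-f_0$ and its gradient are $O(\eps)$. So there is $C_1$ such that $|\nabla f_\eps|\ge cD^\vartheta$ wherever $D>C_1\eps$. Use the decreasing quantity $f_\eps$ as the variable of integration. The length travelled while $D>C_1\eps$ is at most $C\int\dist(x,\mathcal V)^{-\vartheta}dx\le C$, where the integral is over a bounded interval. Over the remaining times, $\int|\nabla f_\eps|^2dt\le C\eps$, so the length is at most $\sqrt{C\eps T}$. Thus the total length on $[0,T]$ is at most a constant $C_2$.

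\emph{Step 2: few points stay near one saddle.} Let $\Sigma$ be the compact set of critical points in the hypothesis. For $s\in\Sigma$, let $H=\nabla^2f_0(s)$ and let $\Pi$ be the orthogonal projection onto the sum of its negative eigenspaces. Choose $\mu_s>0$ so that all negative eigenvalues are at most $-2\mu_s$. Choose a ball $\mathcal B_s$ with center $s$ and radius $2\delta_s\le1$ on which $\|\nabla^2f_\eps-H\|_{\rm op}\le\mu_s$ for small $\eps$.

The difference $\Delta$ of two trajectories in $\mathcal B_s$ satisfies $|\dot\Delta+H\Delta|\le\mu_s|\Delta|$. Therefore $q=|\Pi\Delta|^2-|\Delta-\Pi\Delta|^2$ satisfies
\[
\dot q\ge4\mu_s|\Pi\Delta|^2-2\mu_s|\Delta|^2=2\mu_sq .
\]
If both trajectories stay in $\mathcal B_s$ during $[0,T']$ and $\Pi\Delta(0)=\Delta(0)$, it follows that $|\Delta(0)|\le2e^{-\mu_sT'}$. By Fubini's theorem, the points that stay in $\mathcal B_s$ for time $T'$ have volume at most $Ce^{-\mu_sT'}$.

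\emph{Step 3: a delayed trajectory has one long stay.} Cover $\Sigma$ by finitely many open balls with centers $s$ and radii $\delta_s$. Let $\mu$ and $\delta$ be the least of the corresponding $\mu_s$ and $\delta_s$. By compactness, for small $\eps$ we have $|\nabla f_\eps|\ge c_1>0$ on the part of $\mathcal B\cap\{f_\eps\ge\ell\}$ outside these balls. Let $C_3$ bound $|\tr\nabla^2f_\eps|$ on $\mathcal B$. Fix an integer $J>C_2/\delta$, define $\alpha>1$ by $\mu(\alpha-1)=C_3+1$, and put $T_j=\alpha^{j-J}T$ for $0\le j\le J$.

By Step 1, a delayed trajectory has length less than $\delta$ on some $[T_j,T_{j+1}]$. For large $T$ we have $c_1(T_{j+1}-T_j)>\delta$, so this arc meets a ball of the cover. It therefore lies in the corresponding $\mathcal B_s$. By Liouville's formula, the time-$T_j$ map has Jacobian at least $e^{-C_3T_j}$ at the initial point of a delayed trajectory. By Step 2, the initial points belonging to a given pair $(j,s)$ thus have volume at most
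\[
Ce^{C_3T_j}e^{-\mu(\alpha-1)T_j}\le Ce^{-T_0}.
\]
Summing over the finitely many pairs proves the lemma with $c=\alpha^{-J}$.
\end{proof}

\subsection{The Two Basins}

Put $\ell_*=\ell_d$. If $\xi=\sqrt\beta$, then $L_\infty\ge\phi\ge\ell_*$ by~\eqref{eq:phi}. If $v=0$, then $M=ab^\top$ annihilates a unit vector, and so $L_\infty\ge\lambda_d/2>\ell_*$. Therefore $\{L_\infty<\ell_*\}$ is the disjoint union of the open sets
\[
\{L_\infty<\ell_*,\ \xi<\sqrt\beta\}\qquad\text{and}\qquad\{L_\infty<\ell_*,\ \xi>\sqrt\beta\},
\]
and each is forward invariant for $N=\infty$. The \emph{fast basin} $\Of$ consists of the $\theta_0$ for which $\theta_\infty(t)$ enters the first set. The \emph{slow basin} $\Os$ consists of those for which it enters the second. The basins do not depend on $N$.

\begin{thm}\label{thm:basins}
The sets $\Of$ and $\Os$ are open and disjoint, and each meets every invariant leaf. The complement of their union has Lebesgue measure zero. On their union, $L_\infty(t)\to0$.
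\end{thm}

\begin{proof}
They are open by continuous dependence, and disjoint by forward invariance. Take $p$ with $\xi$ positive and either very small or very large, so that $\phi<\ell_*$. Let $Q$ be the minimizer. Then $Q\ne0$, because $L_\infty(p,0)=\tau/2$. The points $(sp,Q/s)$, $s>0$, have the same $\xi$ and the same loss, and they realize every value of $\kappa$.

Outside both basins, $L_\infty(t)\ge\ell_*$ for all $t$. Apply Theorem~\ref{thm:critical} and Lemmas~\ref{lem:noescape} and~\ref{lem:saddle} with $\eps=0$, and let $T\to\infty$. This shows that such initial points have measure zero in every ball.

Finally, suppose that $\theta_0$ lies in a basin and $\lim L_\infty(t)>0$. By Lemma~\ref{lem:noescape} the trajectory is bounded, so it converges to a critical point with loss in $(0,\ell_*)$. Theorem~\ref{thm:critical} shows that there is no such point.
\end{proof}

When the value weights are large, a two-time-scale argument of Tikhonov's kind locates the basins explicitly.

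\begin{pro}\label{pro:cone}
Fix $Q_0$ and $\bar p=(\bar z,\bar v)$ with $\bar v\ne0$. For all large $\sigma$, the point $(\sigma\bar p,Q_0)$ lies in $\Os$ if $\lambda_d|\bar z|^2>\sqrt\beta\,\bar v^2$, and it lies in $\Of$ if $\lambda_1|\bar z|^2<\sqrt\beta\,\bar v^2$.
\end{pro}

\begin{proof}
Constants may depend on $\bar p$ and $Q_0$. As a function of $p$, $\phi$ extends smoothly to $p\ne0$, is even in $v$, and is homogeneous of degree zero. Let $\bar p(s)$ be the trajectory of $-\nabla\phi$ from $\bar p$. Along it $|p|$ is constant and $v\ne0$. Where $z\ne0$, formula~\eqref{eq:phi} gives
\[
(v^2)'=-4\omega^{-1}\phi^2\,(\xi-\beta/\xi).
\]
Recall that $\lambda_d|z|^2/v^2\le\xi\le\lambda_1|z|^2/v^2$. So $|z|^2/v^2$ is nondecreasing in the first case and nonincreasing in the second, and $\xi-\sqrt\beta$ keeps its sign and stays away from zero. While $\phi\ge\ell_*$, the bounded quantity $v^2$ moves monotonically with speed bounded below. Hence $\phi(\bar p(S))<\ell_*$ for some $S>0$.

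For the true trajectory, put $\tilde p(s)=p(\sigma^2s)/\sigma$ and $\tilde Q(s)=\sigma Q(\sigma^2s)$. This rescaling changes neither $L_\infty$ nor $\xi$. With $D=L_\infty-\phi$, the equations become
\[
\tilde p'=-\nabla\phi-\nabla_pD,\qquad \tilde Q'=-\sigma^4\nabla_QD .
\]
On $v\ne0$, $D$ is a positive definite quadratic form in the deviation of $Q$ from its minimizer, with smooth dependence on $p$. While $\tilde p$ stays in a small compact neighborhood of $\bar p([0,S])$, we thus have $|\nabla_QD|^2\ge cD$ and $|\nabla_pD|\le C(D+\sqrt D)$. Consequently
\[
D'\le-\sigma^4|\nabla_QD|^2+\tfrac14|\nabla\phi|^2\le-c\sigma^4D+C,
\qquad
D\le C\sigma^2e^{-c\sigma^4s}+C\sigma^{-4}.
\]
It follows that $\int|\nabla_pD|\,ds\le C\sigma^{-2}$ up to time $S$. By Gronwall's inequality, $\tilde p(s)\to\bar p(s)$ uniformly on $[0,S]$ as $\sigma\to\infty$. Also $D(S)\to0$, which proves the claim.
\end{proof}

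\begin{rem}\label{rem:prob}
If $\Lam=\lambda\Id$, the two cases cover almost every $\bar p$. For $p(0)\sim\mathcal N(0,\sigma^2\Id)$ and fixed $Q_0$, we obtain
\[
\lim_{\sigma\to\infty}\pr(\theta_0\in\Os)=\pr\big(\chi^2_d>\sqrt{d(d+2)}\,\chi^2_1\big),
\]
with independent chi-square variables. This equals $(1+\sqrt8)^{-1/2}\approx0.51$ for $d=2$, and it tends to $\pr(\chi_1^2<1)\approx0.68$ as $d\to\infty$.
\end{rem}

\section{Analysis of the Rate of Convergence}\label{sec:rates}

\subsection{The Fast Basin}

\begin{lem}\label{lem:fast}
Every point of $\Of$ has a neighborhood and constants $c,C,N_0$ with the following property. For $\theta_0$ in the neighborhood and $N_0\le N\le\infty$, we have $L_N(t)-L_N^*\le Ce^{-ct}$, and $\theta_N(t)$ converges to a point of type $\mathsf A$ with error at most $Ce^{-ct}$.
\end{lem}

\begin{proof}
Let $\zeta=(h,M,n)$. Since $a\otimes V=h\otimes(M-hn^\top)$, we can write $L_N=\mathcal L_N(\zeta)$, a polynomial in $(\eps,\zeta)$. It has a global minimum at $\zeta_N=(0,\Gamma^{-1}\Lam,0)$, and $\zeta_N\to\zeta_\infty$. The quadratic part of $2\mathcal L_\infty$ at $\zeta_\infty$ is
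\[
|\Lam^{1/2}(M-\Id)|^2+|h+\tau n|^2+2\omega|n|^2,
\]
which is positive definite. So there are a closed ball $\mathcal B$ around $\zeta_\infty$ and $\delta>0$ such that, for large $N$, we have $\nabla^2\mathcal L_N\succeq c\Id$ and $|M-hn^\top|\ge1$ on $\mathcal B$, and $\mathcal L_N\ge\delta$ on $\partial\mathcal B$.

Along the $N=\infty$ trajectory of the given point, $L_\infty\to0$ and eventually $\xi<\sqrt\beta$. By~\eqref{eq:Linf} and~\eqref{eq:coord}, $\zeta\to\zeta_\infty$. At some time $t_1$, therefore, $\zeta$ is interior to $\mathcal B$ and the loss is less than $\delta$. The same holds at $t_1$ for nearby $\theta_0$ and large $N$.

While $\zeta\in\mathcal B$ we have $|p|\asymp|v|$ and $|Q|\asymp1/|v|$. Conservation of $\kappa$ then keeps $|v|$ in a fixed compact subset of $(0,\infty)$. The decreasing loss keeps $\zeta$ in $\mathcal B$. On this compact set the change of coordinates has bounded derivatives in both directions, so for $t\ge t_1$
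\[
|\nabla L_N|^2\ge c|\nabla\mathcal L_N|^2\ge c\,(L_N-L_N^*).
\]
This gives the decay of the loss. The convergence of $\theta_N$ follows, because its length on $[t,t+1]$ is at most $\sqrt{L_N(t)-L_N^*}$.
\end{proof}

\subsection{The Slow Basin}

Trajectories from $\Os$ follow a narrow valley. We measure the height above its floor by $G$, and the position along it by $X$:
\[
G=\tfrac12|\Lam^{1/2}(M-\Id)|^2+\tfrac12|m|^2,\qquad X=\frac{|a|^2|V|^2}{d-1}.
\]
Define also
\[
\psi=\frac\omega X+\frac{\eps(d-1)X}2,\qquad
\chi=\frac\omega X-\frac{\eps(d-1)X}2,\qquad
\pi_N=\sqrt{2(d-1)\omega\eps}.
\]
The function $\psi$ will approximate the loss on the floor, and $\pi_N$ is its infimum. We have
\begin{equation}\label{eq:psichi}
\chi^2=\psi^2-\pi_N^2,\qquad \nabla\psi=-\chi\,\nabla\log X,\qquad \eps\le C\psi^2 .
\end{equation}
For a small $\ell_0>0$ depending only on $\Lam$, let
\[
\mathcal S_N=\{\theta:\ v\ne0,\ \xi>\sqrt\beta,\ (1+\kappa^2)L_N<\ell_0\}.
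\]
We will decrease $\ell_0$ finitely many times. This does not affect the constants already obtained.

\begin{lem}\label{lem:static}
The set $\mathcal S_N$ is forward invariant under the flow of $L_N$. On it, $G+\psi\le CL_N$ and
\begin{align}
&|z|\asymp|U|\asymp|v|^{-1}\asymp|Z|^{-1}\asymp X^{1/4},\label{eq:sizes}\\
&L_N=G+\psi+O(\psi\sqrt G+\psi^2),\label{eq:expand}\\
&\dot\rho=4\chi+O(G+\sqrt{G\psi}+\psi^2),\label{eq:radial}\\
&G\le C\psi^2+C\sqrt X\,|\nabla L_N|^2.\label{eq:PL}
\end{align}
\end{lem}

\begin{proof}
By~\eqref{eq:equiv}, $L_\infty\le C\ell_0<\ell_*$ along a trajectory that starts in $\mathcal S_N$. So it reaches neither $v=0$ nor $\xi=\sqrt\beta$, which proves invariance.

On $\mathcal S_N$ we have $G\le L_\infty\le CL_N$, and~\eqref{eq:phi} gives $1/\xi\le C\phi\le CL_N$. For a unit vector $u\perp b$ we have $|vVu|=|Mu|\ge1/2$. Hence $\eps\xi\le4\eps|a|^2|V|^2\le CL_N$. In particular,
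\[
\eta=\sqrt G+1/\xi+\eps\xi
\]
is small. By~\eqref{eq:coord},
\begin{equation}\label{eq:n}
n=\frac h{\xi-\tau}+\frac{(M-\Id)^\top h-m}{\xi-\tau}=\frac h{\xi-\tau}+O\big(\sqrt{G/\xi}\big).
\end{equation}
Thus $vV=\Id-hh^\top/\xi+O(\eta)$ and $|vV|^2=d-1+O(\eta)$. It follows that
\begin{equation}\label{eq:X}
X=\xi\,(1+O(\eta)),\qquad |n|^2=X^{-1}(1+O(\eta)),\qquad \eta\asymp\sqrt G+\psi ,
\end{equation}
and that $\psi\le CL_N$.

\emph{Proof of~\eqref{eq:sizes}.} We have $v^2\asymp|z|^2/X$ and $|Z|^2\asymp|n|^2/v^2\asymp|U|^2/X$. Hence $|p|\asymp|z|$, $|Q|\asymp|U|$ and $|p|^2|Q|^2\asymp X$. Also $\kappa^2\le\ell_0/L_N\le CX$. So $|\theta|^4=\kappa^2+4|p|^2|Q|^2\asymp X$, and both $|p|^2$ and $|Q|^2$ have order $\sqrt X$.

\emph{Proof of~\eqref{eq:expand}.} We have $|r|\le C\eps\sqrt X\le C\psi$, $|a||V||n|\le C$, and $|V^\top a|=|m-\tau n|\le C$. The four terms of~\eqref{eq:R} are therefore, in order,
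\[
|m|^2+O(\psi\eta),\qquad \frac{2\omega}X+O(\psi\eta),\qquad \eps(d-1)X+O(\eps),\qquad O(\eps).
\]
The middle term of~\eqref{eq:loss} is $O(\eps)$. As $\eps\le C\psi^2$, we obtain~\eqref{eq:expand}. The derivations of~\eqref{eq:X} and~\eqref{eq:expand} used only that $v\ne0$ and that $\eta$ is small.

\emph{Proof of~\eqref{eq:radial}.} We have $|n||r|\le C\eps$ and $|n|\le C\sqrt\psi$. So~\eqref{eq:R0} gives
\begin{align*}
R_N^0&=|m-\tau n+r|^2+\eps(d-1)X+O(\eps)\\
&=\tau^2|n|^2+\eps(d-1)X+O(G+\sqrt{G\psi}+\psi^2).
\end{align*}
Insert this in Lemma~\ref{lem:rho}, and use $\beta-\tau^2=2\omega$ and~\eqref{eq:X}.

\emph{Proof of~\eqref{eq:PL}.} Keep $p$, and define $Q'$ by $M'=\Id$ and $n'=h/(\xi-\tau)$. At $(p,Q')$ we have $G'=0$ and $\eta'\le\eta$. By~\eqref{eq:X} and~\eqref{eq:expand} at both points,
\[
L_N(p,Q)-L_N(p,Q')=G+O(\psi\eta)\ge G/2-C\psi^2 .
\]
By~\eqref{eq:coord} and~\eqref{eq:n}, $|Q-Q'|\le C\sqrt G/|v|$. Convexity in $Q$ now gives
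\[
G/2-C\psi^2\le C|\nabla L_N|\sqrt G/|v|\le G/4+C|\nabla L_N|^2/v^2 ,
\]
and $v^{-2}\asymp\sqrt X$.
\end{proof}

The next lemma shows that trajectories reach the floor of the valley and stay there.

\begin{lem}\label{lem:valley}
There is $K>0$, depending only on $\Lam$, such that for small $\ell_0$ the set
\[
\mathcal W_N=\{\theta\in\mathcal S_N:\ L_N-\psi<KL_N^2\}
\]
is forward invariant under the flow of $L_N$. If $\theta_0\in\Os$, then $\theta_\infty(t)$ enters $\mathcal W_\infty$. On $\mathcal W_N$,
\begin{equation}\label{eq:floor}
L_N=\psi+O(L_N^2),\qquad \dot\rho=4\chi+O(L_N^{3/2}).
\end{equation}
\end{lem}

\begin{proof}
Write $L=L_N$. On $\mathcal S_N$, \eqref{eq:expand} gives $|L-\psi-G|\le G/2+CL^2$. On $\mathcal W_N$ this implies $G\le CL^2$, and~\eqref{eq:floor} follows from~\eqref{eq:expand} and~\eqref{eq:radial}.

On $\mathcal S_N\setminus\mathcal W_N$ it implies $G\ge\frac23(K-C)L^2$. By~\eqref{eq:PL}, $|\nabla\log L|^2\ge c(K-C)X^{-1/2}$ there. On the other hand, \eqref{eq:psichi} and~\eqref{eq:sizes} give $|\nabla\log\psi|\le|\nabla\log X|\le CX^{-1/4}$. We can thus fix $K$ so that
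\begin{equation}\label{eq:dominate}
\nabla L\ne0\quad\text{and}\quad|\nabla\log\psi|\le\tfrac12|\nabla\log L|
\qquad\text{on }\mathcal S_N\setminus\mathcal W_N .
\end{equation}
Decrease $\ell_0$ so that $4K\ell_0<1$. Where $L-\psi=KL^2$ we have $\psi<L$, so $|\nabla\psi|\le\frac12|\nabla L|$ and
\[
\frac d{dt}(L-\psi-KL^2)\le-\big(\tfrac12-2KL\big)|\nabla L|^2<0 .
\]
This proves invariance.

Let $N=\infty$ and $\theta_0\in\Os$. By Theorem~\ref{thm:basins}, $L\to0$, so the trajectory lies in $\mathcal S_\infty$ from some time $t_1$ on. If it never entered $\mathcal W_\infty$, integrating~\eqref{eq:dominate} would give $\psi(t)\ge\psi(t_1)\sqrt{L(t)/L(t_1)}$. This contradicts $\psi\le CL$.
\end{proof}

\subsection{Rates in the Two Basins}

\begin{thm}\label{thm:main}
Let $d\ge2$ and let $\Lam$ be positive definite. Almost every initial condition lies in $\Of\cup\Os$, and the following holds.
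\begin{enumerate}
\item[(i)] For every compact $\mathcal K\subset\Of$ there are $c,C,N_0$, depending on $\Lam$ and $\mathcal K$, such that
\[
L_N(t)-L_N^*\le Ce^{-ct}
\]
for $\theta_0\in\mathcal K$, $N_0\le N\le\infty$ and $t\ge0$. The trajectory converges to a point of type $\mathsf A$.
\item[(ii)] There are $c,C>0$, depending only on $\Lam$, with the following property. For every compact $\mathcal K\subset\Os$ there are $t_0,N_0$ such that
\begin{equation}\label{eq:main}
c\,t^{-2/3}e^{-Ct/N^{3/4}}-\frac CN\ \le\ L_N(t)-\pi_N\ \le\ C\,t^{-2/3}e^{-ct/N^{3/4}}+\frac CN
\end{equation}
for $\theta_0\in\mathcal K$, $N_0\le N\le\infty$ and $t\ge t_0$. In the same range,
\begin{equation}\label{eq:orders}
L_N(t)\asymp t^{-2/3}+N^{-1/2},\qquad
|z|\asymp|U|\asymp|v|^{-1}\asymp|Z|^{-1}\asymp\min(t^{1/6},N^{1/8}).
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
The first assertion is part of Theorem~\ref{thm:basins}. Part (i) follows from Lemma~\ref{lem:fast} by compactness.

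For (ii), it suffices to work near one point of $\Os$. Its $N=\infty$ trajectory lies in $\mathcal W_\infty$ at some time $t_1$. The inequalities defining $\mathcal W_N$ are strict. By continuous dependence on $(\theta_0,\eps)$, there is $\delta>0$ such that, for nearby $\theta_0$ and large $N$,
\[
\theta_N(t_1)\in\mathcal W_N,\qquad \chi(t_1)>0,\qquad \psi(t_1)-\pi_N\ge\delta .
\]
Let $t\ge t_1$, and write $L=L_N(t)$ and $\pi=\pi_N$. Then~\eqref{eq:floor} holds, and $\psi/2\le L\le2\psi$ if $\ell_0$ is small.

\emph{Step 1: $X\asymp1/L$.} We always have $1/X\le C\psi\le CL$. Until $\chi$ first vanishes, $L\le2\psi\le C/X$. When it vanishes, $\psi=\pi$, so $L\le2\pi$ from then on. In that period $\eps X\le CL$ gives $XL\le CL^2/\eps\le C$. Hence $X\asymp1/L$ throughout. By~\eqref{eq:sizes},
\begin{equation}\label{eq:theta}
|\theta|^2\asymp L^{-1/2},\qquad |\nabla\log X|^2\le CL^{1/2}.
\end{equation}

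\emph{Step 2: the upper bound.} By~\eqref{eq:psichi} and~\eqref{eq:floor}, there is a constant $K_1$ with
\[
\dot\rho^{\,2}\ge8\chi^2-CL^3\ge8(L^2-K_1L^3-\pi^2).
\]
We take $\ell_0$ so small that $4K_1\ell_0\le1$, and put $f=L-K_1L^2-\pi$. Then $\dot\rho^{\,2}\ge8f(f+2\pi)$ and $\dot f\le\frac12\dot L\le0$. By the Cauchy--Schwarz inequality, $-\dot L=|\nabla L|^2\ge\dot\rho^{\,2}/|\theta|^2$. Using~\eqref{eq:theta} and $L\ge f+\pi$, we find that, while $f>0$,
\[
\dot f\le-c\,(f^{3/2}+\pi^{3/2})f .
\]
So $y=f^{-3/2}$ satisfies $\dot y\ge c(1+\pi^{3/2}y)$. Since $e^x-1\ge xe^{x/2}$ for $x\ge0$, we obtain $y\ge cs\,e^{c\pi^{3/2}s/2}$, where $s=t-t_1$. Hence
\[
f_+\le Ct^{-2/3}e^{-c\pi^{3/2}t}\qquad(t\ge2t_1).
\]
Finally $L\le2(f+\pi)$, so $L-\pi=f+K_1L^2\le Cf_++C\pi^2$. This is the upper bound in~\eqref{eq:main}.

\emph{Step 3: the lower bound.} Put $g=2\psi-L+KL^2-\pi$. On $\mathcal W_N$ we have $g>\psi-\pi\ge0$. Since $4KL<1$,
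\[
\dot g=(1-2KL)|\nabla L|^2-2\nabla\psi\cdot\nabla L\ge-2|\nabla\psi|^2 .
\]
By~\eqref{eq:psichi} and~\eqref{eq:theta},
\[
|\nabla\psi|^2\le CL^{1/2}(\psi+\pi)(\psi-\pi)\le C(g^{3/2}+\pi^{3/2})g .
\]
So $y=g^{-3/2}$ satisfies $\dot y\le C(1+\pi^{3/2}y)$ and $y(t_1)\le\delta^{-3/2}$. It follows that $y\le(\delta^{-3/2}+Ct)e^{C\pi^{3/2}t}$, and hence
\[
g\ge c\,t^{-2/3}e^{-C\pi^{3/2}t}\qquad(t\ge\max(t_1,\delta^{-3/2})).
\]
By~\eqref{eq:floor}, $L-\pi\ge g-CL^2$. Since $L\le2(g+\pi)$ and $g\le C\ell_0$, this gives $L-\pi\ge g/2-C\pi^2$ for small $\ell_0$. This proves~\eqref{eq:main}.

The first relation in~\eqref{eq:orders} follows from~\eqref{eq:main} for large $N$, on treating $t\le N^{3/4}$ and $t>N^{3/4}$ separately. The second follows from Step 1 and~\eqref{eq:sizes}.
\end{proof}

\begin{rem}
In the slow basin, the loss needs time of order $N^{3/4}$ to settle, and its limit exceeds the minimum by a factor of order $\sqrt N$. The weights found there also do badly on short prompts. By~\eqref{eq:equiv} and~\eqref{eq:orders}, their loss on prompts of length $N'$ is at least $c\min(t^{2/3},\sqrt N)/N'$.
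\end{rem}

\subsection{A Global Estimate}

The time $t_0$ in Theorem~\ref{thm:main} depends on the initial condition, because of the saddles. Lemma~\ref{lem:saddle} lets us average over this delay.

\begin{thm}\label{thm:global}
Let $d\ge2$, and let $\theta_0$ be random, with a bounded density of bounded support. There is $C$, depending on $\Lam$ and the density, such that
\[
\ex L_N(t)\le C\,(t^{-2/3}+N^{-1/2})\qquad\text{for all }t\ge1\text{ and }1\le N\le\infty .
\]
Moreover,
\[
\lim_{N\to\infty}\sqrt N\,\lim_{t\to\infty}\ex L_N(t)=\pr(\theta_0\in\Os)\sqrt{2(d-1)\tr\Lam^2}.
\]
Conversely, for any law with $\pr(\theta_0\in\Os)>0$, there is $c>0$ such that $\ex L_N(t)\ge c\,(t^{-2/3}+N^{-1/2})$ for all $t\ge1$ and all $N$. This includes every nondegenerate Gaussian law.
\end{thm}

\begin{proof}
Let $|\theta_0|\le D_0$ almost surely. Then $L_N(t)\le C$ for all $t$ and $N$, so the upper bound needs proof only when both are large. By~\eqref{eq:equiv}, we can choose $\ell>0$ such that $L_N\le\ell$ implies $L_\infty\le\ell_*/2$. Let $T$ be the first time at which $L_N\le\ell$. Theorem~\ref{thm:critical} and Lemmas~\ref{lem:noescape} and~\ref{lem:saddle} give
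\begin{equation}\label{eq:tail}
\pr(T>s)\le Ce^{-cs}\qquad\text{for finite }s\le N .
\end{equation}
If $T$ is finite and $T\le N$, Lemma~\ref{lem:noescape} shows that $\theta_N(T)$ lies in
\[
\mathcal K=\{|\theta|\le D_1,\ L_\infty\le\ell_*/2\}.
\]
This fixed set is the union of a compact subset of $\Of$ and a compact subset of $\Os$. Restart the flow at time $T$ and apply Theorem~\ref{thm:main}. For large $t$ and $N$, we obtain $L_N(t)\le C(t^{-2/3}+N^{-1/2})$ on the event $T\le\min(t/2,N)$. By~\eqref{eq:tail}, the complementary event contributes at most $Ce^{-c\min(t/2,N)}$ to the expectation. This proves the upper bound.

Next, Theorem~\ref{thm:main} shows that $\sqrt N\lim_tL_N(t)$ converges almost surely to $\sqrt{2(d-1)\omega}$ times the indicator of $\Os$. For large $N$, this variable is at most $C$ when $T\le N$, and at most $C\sqrt N$ otherwise. By~\eqref{eq:tail} it is bounded in $L^2$, so the expectations converge.

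For the converse, apply~\eqref{eq:orders} to a compact subset of $\Os$ of positive probability. This covers $t\ge t_0$ and $N\ge N_0$. For $t<t_0$ use monotonicity in $t$, and for $N<N_0$ use $L_N\ge L_N^*>0$.
\end{proof}

The two systems of~\cite{LLN} have no slow basin, and there the global rate is exponential.

\begin{cor}\label{cor:LLN}
Fix $N<\infty$. Consider either the simplified system $z=Z=0$ or the complete system with $d=1$. If $\theta_0$ has a bounded density of bounded support in the corresponding state space, then $\ex L_N(t)-L_N^*\le Ce^{-ct}$ for all $t\ge0$. The constants depend on $\Lam$, $N$ and the density.
\end{cor}

\begin{proof}
By Lemmas~\ref{lem:rho} and~\ref{lem:apriori}, the trajectories stay in one closed ball $\mathcal B$. By~\cite[Theorems~4.1, 5.1 and~5.2]{LLN}, each critical point is a strict saddle or a global minimum. Moreover, the global minima form smooth curves, along which the Hessian has a one-dimensional kernel. Taylor's formula in the normal directions gives $\delta>0$ such that $|\nabla L_N|^2\ge c(L_N-L_N^*)$ on $\mathcal B\cap\{L_N\le L_N^*+\delta\}$. Apply Lemma~\ref{lem:saddle} to the constant family $L_N$, at parameter zero. It shows that the trajectory is in this set at time $t/2$, except with probability $Ce^{-ct}$. From then on the excess loss decays exponentially.
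\end{proof}

\section{Exact Asymptotics in the Slow Basin}\label{sec:exact}

Fix $\theta_0\in\Os$. By the definitions of $\kappa$ and $\rho$,
\[
|z|^2=\rho+\kappa/2+|Z|^2,\qquad |U|^2=\rho-\kappa/2+v^2 .
\]
Together with~\eqref{eq:orders}, this shows that, as $\min(t,N)\to\infty$,
\begin{equation}\label{eq:rhoasym}
\rho\asymp L_N^{-1/2}\to\infty,\qquad |z|^2\sim|U|^2\sim\rho,\qquad |\theta|^2=2\rho+O(1/\rho).
\end{equation}

\begin{pro}\label{pro:exact}
For every $\theta_0\in\Os$ there is $k$ with $(d-1)\omega\lambda_1^{-3}\le k\le(d-1)\omega\lambda_d^{-3}$ such that
\[
L_\infty(t)\sim k^{1/3}(12t)^{-2/3}\qquad(t\to\infty).
\]
\end{pro}

\begin{proof}
Write $L=L_\infty(t)$. Here $\chi=\psi$, so~\eqref{eq:floor} gives $\dot\rho=4L(1+O(1/\rho))>0$ for large $t$. Therefore
\[
-\dot L\ge\frac{\dot\rho^{\,2}}{|\theta|^2}\ge\Big(\frac2\rho-\frac C{\rho^2}\Big)L\dot\rho .
\]
This says that $\log(L\rho^2)+C/\rho$ is nonincreasing. Since $L\rho^2\asymp1$, it follows that $L\rho^2$ has a limit $k>0$. Then $\frac d{dt}\rho^3\to12k$, which gives the asymptotics. The bounds on $k$ follow from $L\sim(d-1)\omega/(|a|^2|V|^2)$ and~\eqref{eq:rhoasym}.
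\end{proof}

For isotropic inputs, the whole learning curve has a limit that depends neither on the initial condition nor on the leaf.

\begin{thm}\label{thm:profile}
Let $\Lam=\lambda\Id$, $k=d(d-1)/\lambda$ and $\theta_0\in\Os$. For finite $N$ and $t>0$, let $x\in(0,1)$ solve
\[
\operatorname{artanh}x-\arctan x=t\sqrt{8\pi_N^3/k}.
\]
Then, as $\min(t,N)\to\infty$,
\[
L_N(t)=(1+o(1))\,\frac{\pi_N}2\,\big(x^2+x^{-2}\big).
\]
\end{thm}

\begin{proof}
Write $\pi=\pi_N$. Since $X=\lambda^3|z|^2|U|^2/(d-1)$, \eqref{eq:rhoasym} shows that the two terms of $\psi$ are $(1+o(1))k/\rho^2$ and $(1+o(1))\pi^2\rho^2/(4k)$. Put
\[
s=t\sqrt{2\pi^3/k},\qquad \gamma=\rho^3\big(\pi/(2k)\big)^{3/2}.
\]
By~\eqref{eq:orders}, $\gamma\le C\min(s,1)$. So~\eqref{eq:floor} becomes
\[
L_N=(1+o(1))\frac\pi2\big(\gamma^{2/3}+\gamma^{-2/3}\big),\qquad
\frac{d\gamma}{ds}=3(1-\gamma^{4/3})+o(1).
\]
The function $\bar\gamma=x^3$ solves this differential equation without the error term, and $\bar\gamma(0)=0$.

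Given $\delta>0$, choose $t_2$ so that the error is at most $\delta$ when $\min(t,N)\ge t_2$. Let $s_2$ correspond to $t_2$. The right-hand side $3(1-\gamma^{4/3})$ is decreasing in $\gamma$, so $|\gamma-\bar\gamma|\le Cs_2+\delta s$ for $s\ge s_2$. Fix $S>0$. For $s\le S$ we have $\bar\gamma\ge c_Ss$, and hence
\[
|\gamma/\bar\gamma-1|\le C_S\,(t_2/t+\delta).
\]
As $\delta$ is arbitrary, the claim holds uniformly for $s\le S$. For $s>S$, \eqref{eq:main} gives $|L_N/\pi-1|\le CS^{-2/3}+o(1)$, and $x\to1$ uniformly in this range as $S\to\infty$. Letting $S\to\infty$ completes the proof.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The simplified system and the one-dimensional system converge exponentially to a global minimum from random initial conditions. For $d\ge2$ the complete system has a second basin, in which the weights grow like $t^{1/6}$ and the loss decays like $t^{-2/3}$, until time of order $N^{3/4}$. The delay at the saddles has an exponential tail, so it does not change the order of the expected loss. The sharp global rate is $t^{-2/3}+N^{-1/2}$.

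Our results have three limits. The description of individual trajectories requires $N\ge N_0$, and we have no explicit bounds on $N_0$, on $t_0$, or on the constants of Theorem~\ref{thm:global} in terms of $d$. Estimate~\eqref{eq:main} does not resolve changes of the loss of order $1/N$. For finite $N$, the exact learning curve is proved only for isotropic inputs.

\appendix
\section{Calculation of the Loss Function}\label{app:loss}

We prove Lemma~\ref{lem:loss}. As in~\cite{Ahn,LLN}, we use parity in $w$ and Isserlis' formula for Gaussian moments. Write $x_i=\Lam^{1/2}g_i$, $x_q=\Lam^{1/2}g$, $u=\Lam^{1/2}w\sim\mathcal N(0,\Lam)$, and $W=\frac1N\sum_ig_ig_i^\top$. Then
\[
\hat y-w^\top x_q=u^\top(WM-\Id)g+\Big[a^\top WVg+(u^\top Wu)\,n^\top g+\eps(a^\top g)(g^\top Vg)\Big].
\]
The first term is odd in $u$ and the bracket is even, so they are orthogonal. For a symmetric matrix $A$, Isserlis' formula gives
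\[
\ex[WAW]=(1+\eps)A+\eps\tr(A)\Id,\qquad \ex\big[\tr((W-\Id)A)\big]^2=2\eps|A|^2 .
\]
In particular $\ex[W\Lam W]=\Gamma$. The odd term thus has second moment $\tr(M^\top\Gamma M)-2\tr(\Lam M)+\tau$, which is the sum of the first two terms of~\eqref{eq:loss}.

The bracket is the sum of the four variables
\begin{align*}
Y_1&=(m+r)^\top g,&
Y_2&=\big(u^\top Wu-\tr(\Lam W)\big)\,n^\top g,\\
Y_3&=\sum_kg^{(k)}\tr\Big((W-\Id)\big((aV_k^\top)_{\mathrm s}+n_k\Lam\big)\Big),&
Y_4&=\eps(a^\top g)(g^\top Vg)-r^\top g ,
\end{align*}
where $g^{(k)}$ is the $k$-th coordinate of $g$. They are pairwise orthogonal, because $\ex[Y_2\mid W,g]=0$, $\ex[Y_3\mid g]=0$ and $\ex[Y_4\,g]=0$. The formulas above show that the second moments of $Y_1,Y_2,Y_3$ are the first three terms of~\eqref{eq:R}. For $Y_2$ we use $\operatorname{Var}(u^\top Wu\mid W)=2\tr(\Lam W\Lam W)$. Finally,
\[
\ex\big[(a^\top g)^2(g^\top Vg)^2\big]=|a|^2(\tr V)^2+2|a|^2|V_{\mathrm s}|^2+4\tr(V)\,a^\top V_{\mathrm s}a+8|V_{\mathrm s}a|^2 .
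\]
Multiplying by $\eps^2$ and subtracting $|r|^2$ shows that $\ex Y_4^2$ is the last term of~\eqref{eq:R}. \qed

\end{document}
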